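# The Minimal Penalty for Determining the Number of Latent Factors in Sparse Multi-Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The logistic RESCAL model represents each entity of a knowledge graph by $s$ latent factors. Shi, Lu and Song (2019) showed that information criteria recover the true number $s_0$ of factors when the parameters are confined to a bounded set. A fixed bound rules out sparse graphs, and their algorithm does not impose it.

We determine what happens without the bound. Consider $n$ entities and facts of density $\rho\to0$. Under growth and signal conditions, we prove that the maximal log-likelihood with $s\ge s_0$ factors exceeds the log-likelihood of the truth by
$$\{\lfloor (s-s_0)/2\rfloor+o_p(1)\}\,n\log(1/\rho).$$
Each pair of surplus factors memorizes one fact per entity, and no parameter value does better. It follows that the minimal penalty per factor for consistent selection is exactly $n\log(1/\rho)$, and that no penalty can select a last factor whose signal is of smaller order. With three or more strong factors, maximum likelihood at the true dimension is consistent when the average degree is much larger than $\log n$ and inconsistent when it is below a small multiple of $\log n$.

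**Keywords:** Information criteria; Knowledge graph; Minimal penalty; RESCAL model; Shallow cuttings; Wilks phenomenon.

## 1. Introduction

A knowledge graph records which (subject, relation, object) triples are facts. Usually only a tiny fraction are. The RESCAL model (Nickel et al., 2011) and its logistic version (Nickel and Tresp, 2013) explain such data through one latent vector for each entity and one matrix for each relation. The dimension of the vectors must be chosen from the data. To do this by penalized likelihood, one needs to know how much likelihood a factor can gain when it explains nothing.

Existing answers assume compactness. For $n$ entities and $K$ relations, Shi et al. (2019) proved that a penalty much larger than $(n+K)\log(nK)$ per factor prevents overfitting. For generalized latent factor models of matrices, Chen and Li (2022) removed the logarithm. Likelihood theory for sparse latent space models also keeps the latent vectors bounded (Li et al., 2023). Under such bounds the log-likelihood is comparable to a quadratic function. These results suggest that a surplus factor gains an amount of order $n$, its number of parameters.

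Two other lines of work show that an unrestricted logistic fit can behave differently. Polynomial interpolation represents sparse sign matrices in low dimension (Alon et al., 1985), and Chanpuriya et al. (2020) used it to embed every graph of maximum degree $q$ exactly in dimension $2q+1$. Chardon et al. (2026) used Vandermonde designs and rare responses to show that the likelihood ratio of a single logistic regression can be inflated by a logarithm, and found its worst-case order. In our problem the degrees diverge, the design is itself estimated, and a true signal must be fitted at the same time. To our knowledge, the size of the likelihood ratio in this problem was unknown.

We make two contributions. First, we find its exact first-order asymptotics. For the lower bound, we build the polynomial construction into a vanishing fraction of the entities without disturbing the rest of the fit. The upper bound, which covers all parameter values, is the main difficulty. We prove an entropy bound for unbounded low-rank arrays that loses no logarithm. We then show that dimensions which carry signal cannot also be used to memorize. The remaining dimensions are controlled by the shallow cutting lemma of Matoušek (1992). The integer part in our formula is the one in the upper bound theorem for convex polytopes.

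Second, we derive the statistical consequences. We obtain the minimal penalty with its constant, and the order of the weakest factor that these criteria can detect. Shi et al. (2019) cautioned that the maximum likelihood estimator (MLE) of the parameters may be inconsistent. We show that in sparse graphs even the fitted probabilities can be inconsistent, and we locate the threshold up to its order.

Section 2 describes the model, and Section 3 states the results. Section 4 gives examples and Section 5 discusses what remains open. The Appendix contains the proofs.

## 2. The sparse RESCAL model

### 2.1 Model setup

Write $[n]=\{1,\dots,n\}$ and $t=(i,j,k)\in[n]\times[n]\times[K]$. Let $\mathcal M_s$ be the set of arrays
$$\theta_{ijk}=a_i^TR_ka_j,\qquad a_i\in\mathbb R^s,\quad R_k\in\mathbb R^{s\times s}.$$
These sets are nested. We observe independent Bernoulli variables $Y_t$ with means $\pi_t=1/(1+e^{-\theta_t^*})$, where $\theta^*\in\mathcal M_{s_0}$ has deterministic parameters $a_i^*,R_k^*$. A triple with $Y_t=1$ is a *fact*. The log-likelihood is
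$$\ell_n(\theta)=\sum_t\{Y_t\theta_t-\psi(\theta_t)\},\qquad \psi(y)=\log(1+e^y).$$

Sparsity enters through a number $\rho=\rho_n$. Put $L=\log(1/\rho)$. Throughout, $L\ge1$, $K\le n$, and all model dimensions are at most a fixed $s_{\max}$.

**(A1)** The first coordinate of each $a_i^*$ is $1$, and $R_k^*=-Le_1e_1^T+S_k$. For a constant $M$, $\|a_i^*\|_2\le M$ and $\|S_k\|_2\le M$.

**(A2)** For a constant $\bar c>0$, $\sum_i a_i^*a_i^{*T}\succeq \bar c\,nI$.

**(A3)** As $n\to\infty$, we have $\rho\to0$, $K=o(n)$ and $n\rho/\log(2K)\to\infty$.

The letters $c,C$ denote positive constants that depend only on $s_{\max},M,\bar c$, unless indicated otherwise. By (A1), $|\theta_t^*+L|\le M^3$, so $c\rho\le\pi_t\le C\rho$ and $1-\pi_t\ge c$. Condition (A1) restricts the truth only, not the fitted parameters. For bounded $K$, (A3) says just that the density vanishes and the expected degree diverges, at any rates.

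### 2.2 Strength of the factors

Let $\bar K_1\ge\dots\ge\bar K_{s_0}$ be the eigenvalues of
$$G=\sum_k\big(R_k^{*T}R_k^*+R_k^*R_k^{*T}\big),$$
and put $\bar K_{s_0+1}=0$. Testing $G$ on $e_1$ and on its orthogonal complement gives
$$\bar K_1\ge2K(L-M)_+^2,\qquad \bar K_2\le2KM^2.\tag{1}$$

Fitted log-odds may be arbitrarily large, so we truncate the pseudometric of Shi et al. (2019). Define
$$\phi(y)=\min(y^2,1),\qquad \Phi(\theta)=\sum_t\phi(\theta_t-\theta_t^*),\qquad d^2(\theta,\theta^*)=\frac{\Phi(\theta)}{n^2K}.$$
The next lemma shows that $\bar K_r$ measures the strength of the $r$th factor.

**Lemma 1.** *Under (A1) and (A2), let $2\le r\le s_0$.*

*(i) Every $\theta\in\mathcal M_{r-1}$ satisfies $\Phi(\theta)\ge cn^2\bar K_r$.*

*(ii) Some $\theta^\circ\in\mathcal M_{r-1}$ satisfies $\max_t|\theta_t^\circ-\theta^*_t|\le C$ and $\sum_t(\theta^\circ_t-\theta^*_t)^2\le Cn^2\bar K_r$.*

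## 3. Model selection

Define
$$\Lambda_s=\sup_{\theta\in\mathcal M_s}\ell_n(\theta)-\ell_n(\theta^*),\qquad \mathrm{IC}(s)=2\sup_{\theta\in\mathcal M_s}\ell_n(\theta)-s\kappa,$$
and let $\hat s$ maximize $\mathrm{IC}$ over $[s_{\max}]$. The suprema need not be attained. The identifiability constraint $[a_1,\dots,a_s]=I$ does not change them, because it retains a dense subset of $\mathcal M_s$.

We begin with a bound of the correct order.

**Lemma 2.** *Under (A1), with probability tending to one, all $\theta\in\mathcal M_s$ satisfy*
$$\ell_n(\theta)-\ell_n(\theta^*)\le CnL-c\rho\,\Phi(\theta).$$
*For fixed $M'$ and those $\theta$ with $\max_t\theta_t\le-L+M'$, the term $CnL$ can be replaced by $C_{M'}n$.*

The factor $L$ in the first bound is necessary, because $2q$ additional factors can memorize $q$ facts for almost every entity.

**Lemma 3.** *Suppose (A1) holds, $\rho\to0$ and $nK\rho\to\infty$. Fix integers $r,q\ge1$ and numbers $M',\delta>0$. With probability tending to one, every $\theta^\circ\in\mathcal M_r$ with $\max_t|\theta^\circ_t+L|\le M'$ satisfies*
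$$\sup_{\theta\in\mathcal M_{r+2q}}\ell_n(\theta)\ge\ell_n(\theta^\circ)+(q-\delta)nL.$$

Conversely, a fit that approximates $r$ true factors cannot improve on this construction.

**Lemma 4.** *Under (A1)–(A3), fix $1\le r\le\min(s,s_0)$ and $\delta>0$. There is $\beta>0$ such that, with probability tending to one,*
$$\ell_n(\theta)-\ell_n(\theta^*)\le\{\lfloor(s-r)/2\rfloor+\delta\}\,nL$$
*for all $\theta\in\mathcal M_s$ with $\Phi(\theta)<\beta n^2\bar K_r$. When $r=1$, the bound holds for all $\theta\in\mathcal M_s$.*

Our last condition identifies the number $r$ of factors whose signal exceeds the gain from memorization.

**(A4)** For a fixed $r\in[s_0]$, we have $n\rho\bar K_{r+1}\ll L\ll n\rho\bar K_r$.

The principal case is $r=s_0$, where (A4) reads $n\rho\bar K_{s_0}\gg L$. If $\bar K_{s_0}\ge cK$, this holds whenever the average degree, which has order $nK\rho$, is much larger than $L$. For $r=1$, the right-hand condition follows from (1) and (A3).

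**Theorem 3.1.** *Under (A1)–(A4), for every $s\ge r$,*
$$\Lambda_s=\Big\{\Big\lfloor\frac{s-r}{2}\Big\rfloor+o_p(1)\Big\}\,n\log\frac1\rho .$$
*For $s<r$, we have $\Lambda_s\le-c\rho n^2\bar K_r$ with probability tending to one.*

Suppose $r=s_0$. Counting parameters as in Wilks' theorem predicts $2(\Lambda_s-\Lambda_{s_0})\approx(s-s_0)n$. When $s-s_0$ is even, the true value is larger by the factor $\log(1/\rho)$. An unpaired surplus factor adds nothing at this order. The limit does not depend on the distribution of the latent vectors or on $K$.

**Theorem 3.2.** *Under (A1)–(A4), let $s_{\max}\ge r+2$ and fix $\delta>0$. Each conclusion below holds with probability tending to one.*

*(i) If $(1+\delta)nL\le\kappa\ll\rho n^2\bar K_r$, then $\hat s=r$.*

*(ii) If $\kappa\le(1-\delta)nL$, then $\hat s\ge s_{\max}-1>r$.*

*(iii) If $r=s_0-1$, there is no real $\kappa$, even one chosen from the data, for which $s_0$ maximizes $\mathrm{IC}$.*

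Thus $n\log(1/\rho)$ is the minimal penalty. Part (iii) shows that the order of the signal condition $n\rho\bar K_{s_0}\gg L$ cannot be improved.

Memorization matters even when the dimension is known, since the fit may give up two true factors in order to memorize. Call $\hat\theta\in\mathcal M_{s_0}$ an *approximate MLE* if $\ell_n(\hat\theta)\ge\sup_{\mathcal M_{s_0}}\ell_n-nL/4$.

**Theorem 3.3.** *Under (A1)–(A3), suppose $s_0\ge3$ and $\bar K_{s_0}\ge\bar cK$. There are constants $c_0,c_1>0$ such that the following hold for every approximate MLE.*

*(i) If $nK\rho\gg\log n$, then $d(\hat\theta,\theta^*)\to0$ in probability.*

*(ii) If $nK\rho\le c_0\log n$, then $\Pr\{d(\hat\theta,\theta^*)\ge c_1\}\to1$.*

Since $\phi\le1$, the failure in (ii) is not caused by a few extreme entries. A positive fraction of all fitted log-odds are wrong by a constant.

## 4. Examples

### 4.1 Choice of the penalty

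AIC has $\kappa=\{2+o(1)\}n$, and the BIC-type criterion of Shi et al. (2019) has $\kappa=\log(n^2K)$. By Theorem 3.2(ii), both select one of the two largest candidates. The requirement $\kappa\gg n$ of Chen and Li (2022), which prevents overfitting under compactness, is not sufficient here.

The criteria $\mathrm{IC}_\alpha$ of Shi et al. (2019) have $\kappa\asymp n\log n\log\log n$. Theorem 3.2(i) shows that they remain consistent for the unrestricted fit if $n\rho\bar K_{s_0}\gg\log n\log\log n$.

Let $\hat\rho$ be the observed proportion of facts. Then $\log(1/\hat\rho)=L+O_p(1)$. By Theorem 3.1, the penalty
$$\kappa=(1+\delta)\,n\log(1/\hat\rho)$$
is consistent for each $\delta>0$ under the weaker condition $n\rho\bar K_{s_0}\gg L$. It is inconsistent for each $\delta<0$ if $s_{\max}\ge s_0+2$.

### 4.2 Block models

Divide the entities into $s_0$ equal classes with labels $z_i$, and let $\theta^*_{ijk}=-L+1\{z_i=z_j\}$. Choose $u_1,\dots,u_{s_0}\in\mathbb R^{s_0-1}$ with $u_z^Tu_{z'}=1\{z=z'\}-1/s_0$. Then (A1) and (A2) hold with $a_i^*=(1,u_{z_i}^T)^T$ and $S_k=\mathrm{diag}(1/s_0,1,\dots,1)$. For large $n$, $\bar K_2=\dots=\bar K_{s_0}=2K$.

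Take $K$ bounded and $1\ll n\rho\ll\log n$. Then (A4) holds with $r=1$, so
$$\Lambda_s/(nL)\to\lfloor(s-1)/2\rfloor$$
in probability, whatever the number of classes. With two classes, no penalty gives $\hat s=2$. With three or more, the MLE is inconsistent.

The data do contain the required information. Restrict the fit by $\max_t\theta_t\le-L+M'$, with $M'\ge M^3$ fixed. Lemma 2 then gives $d^2=O_p\{1/(nK\rho)\}$ for every fit at least as likely as the truth. Together with Lemma 1(i), it shows that any $n\ll\kappa\ll\rho n^2K$ selects $s_0$.

## 5. Discussion

In sparse relational data, the gain from surplus factors comes from memorizing individual facts. It can be offset by a penalty just above $n\log(1/\hat\rho)$, or removed by capping the fitted probabilities. Our results concern the global supremum. An algorithm that stops early need not reach it.

Two cases remain open. If (A3) is weakened to $\rho\to0$, $K\le n$ and $nK\rho\to\infty$, Lemmas 2 and 3 still give $\Lambda_s\asymp nL$ for $s\ge s_0+2$, but we do not determine the constant. We also do not determine the limit when a factor lies in the critical window $n\rho\bar K_r\asymp L$.

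## Appendix A. Proofs

Write $\Delta=\theta-\theta^*$. We repeatedly use
$$\phi(y_1+\dots+y_p)\le p\{\phi(y_1)+\dots+\phi(y_p)\}.\tag{2}$$

A *slot* is an element $h=(i,k,\pm)$ of $[n]\times[K]\times\{+,-\}$, and $i$ is its *owner*. For an entity $j$, the index $jh$ stands for the triple $(i,j,k)$ if the sign is $+$, and for $(j,i,k)$ otherwise. Each triple arises from two pairs $(j,h)$. We have
$$\theta_{jh}=x_h^Ta_j,$$
where $x_h=R_k^Ta_i$ or $R_ka_i$, respectively. Define $x_h^*$ likewise. The *mass* of a set $D$ of slots is $\rho|D|$, and $Y_j(D)=\sum_{h\in D}Y_{jh}$. Finally, $\Pi_r$ is the orthogonal projection onto the span of the $r$ leading eigenvectors of $G$.

### A.1 Proof of Lemma 1

The first part of the following lemma is the classical maximal volume argument behind Auerbach bases and barycentric spanners (Awerbuch and Kleinberg, 2008).

**Lemma 5.** *(i) A finite family of vectors of rank $p$ contains $p$ members of which every member is a linear combination with coefficients in $[-1,1]$.*

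*(ii) Suppose $\sum_{j\in J}a_j^*a_j^{*T}\succeq\gamma nI$ with $\gamma>0$, and let $\Pi$ be an orthogonal projection of rank $r$. Then there are $j_1,\dots,j_r\in J$ with $\|\Pi\sum_lz_la^*_{j_l}\|_2\ge(\gamma/r)^{1/2}\|z\|_2$ for all $z\in\mathbb R^r$.*

*Proof.* For (i), choose the members spanning the largest volume and use Cramer's rule. For (ii), apply (i) to $\{\Pi a^*_j\}_{j\in J}$. Every unit vector $u$ in the range of $\Pi$ satisfies
$$\gamma\le\max_{j\in J}(u^Ta_j^*)^2\le r\sum_l(u^Ta^*_{j_l})^2.$$
The claim follows because a square matrix and its transpose have the same singular values. ∎

We next show that, for $r\ge2$ and $\|v\|_2\le(s_0+1)M$,
$$\sum_h\phi(v^Tx_h^*)\ge cn\bar K_r\|\Pi_rv\|_2^2.\tag{3}$$
We have $|v^Tx_h^*+Lv_1|\le C_0:=(s_0+1)M^3$ for all $h$. If $L|v_1|\ge C_0+1$, the left side of (3) equals $2nK$, and (1) applies. Otherwise all $|v^Tx_h^*|$ are bounded by $2C_0+1$. The left side is then at least $c\sum_h(v^Tx^*_h)^2\ge c\bar cn\,v^TGv$, which gives (3).

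To prove Lemma 1(i), put $\mu=4M^2/\bar c$. All but at most $2n/\mu$ entities satisfy $\sum_h\phi(\Delta_{jh})\le\mu\Phi(\theta)/n$. Lemma 5(ii) applies to these entities with $\gamma=\bar c/2$ and $\Pi=\Pi_r$. The corresponding vectors $a_{j_1},\dots,a_{j_r}$ lie in $\mathbb R^{r-1}$, so $\sum_lz_la_{j_l}=0$ for a unit vector $z$. For $v=\sum_lz_la^*_{j_l}$, we obtain $v^Tx_h^*=-\sum_lz_l\Delta_{j_lh}$. Now (2) and (3) give $cn\bar K_r\le r^2\mu\Phi(\theta)/n$.

For (ii), let $P=\Pi_{r-1}$, $Q=I-P$ and $\theta^\circ_{ijk}=a_i^{*T}PR_k^*Pa_j^*$. Let $v$ be a unit eigenvector of $G$ in the range of $Q$. Both $\|R_k^*v\|_2$ and $\|R_k^{*T}v\|_2$ are within $M$ of $L|v_1|$. Hence (1) forces $L|v_1|\le2M$, and both norms are at most $3M$. The matrices $R_k^*-PR_k^*P=QR_k^*+PR^*_kQ$ are therefore bounded. Their squared Frobenius norms sum to at most $2\,\mathrm{tr}(QGQ)\le2s_0\bar K_r$. ∎

### A.2 Proof of Lemma 2

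The following lemma takes the place of compactness. Call $\sum_t\phi(X_t)$ the *cost* of an array $X$.

**Lemma 6.** *Fix $p\ge0$ and $m\ge1$. Consider arrays of order $p$ on a given index set with all sides at most $N$. For each $B>0$ there is a family of at most $\exp(C_{p,m}N)$ nonnegative arrays $E$, each with sum at most $C_{p,m}B$, having the following property. If $X$ has cost at most $B$ and each mode unfolding of $X$ has rank at most $m$, then $\phi(X)\le E$ entrywise for some member $E$.*

*Proof.* We use induction on $p$. For $p=0$, take $E=B$.

Let $U=\lfloor\log_2N\rfloor+1$. In each mode $\nu$, sort the slices by their costs $b_1\ge b_2\ge\cdots$, and pad this sequence with zeros. For $0\le u<U$, let $F_{\nu u}$ be the set of indices in positions below $2^{u+1}$, and put $F_{\nu,-1}=\emptyset$. By monotonicity, $\sum_u2^ub_{2^u}\le2B$. Let $B_{\nu u}$ be the smallest positive multiple of $B/U$ that is at least $2^ub_{2^u}$. Then $\sum_uB_{\nu u}\le3B$.

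Record all the sets $F_{\nu u}$ and numbers $B_{\nu u}$. In each mode there are at most $\prod_u2^{2^{u+1}}\le2^{4N}$ choices for the nested sets and at most $\binom{3U}{U}\le8^N$ choices for the numbers.

Let box $(\nu,u)$ consist of the entries whose $\nu$th index lies in $F_{\nu u}\setminus F_{\nu,u-1}$ and whose index in every other mode $\nu'$ lies in $F_{\nu'u}$. The boxes cover the array. Within box $(\nu,u)$ there are at most $2^u$ slices in mode $\nu$. Each has order $p-1$, sides at most $2^{u+1}$, unfolding ranks at most $m$, and cost at most $2^{-u}B_{\nu u}$.

By Lemma 5(i) and (2), there are at most $m$ of these slices, say $X^{(l)}$, such that every slice $X'$ of the box satisfies $\phi(X')\le m\sum_l\phi(X^{(l)})$. Dominate each $\phi(X^{(l)})$ using the induction hypothesis. This gives an envelope on the box with sum at most $m^2C_{p-1,m}B_{\nu u}$. Given the record, it can be chosen in at most $\exp(mC_{p-1,m}2^{u+1})$ ways. Add the envelopes over all boxes, and use $\sum_uB_{\nu u}\le3B$ and $\sum_u2^{u+1}\le4N$. ∎

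**Lemma 7.** *Let $f(y)$ be either $\max\{-1,\min(y,1)\}$ or $1\{y>1\}$. Fix $I\subset[n]$, $\tau>0$, $0<\lambda\le1$ and $\xi\ge0$. With probability at least $1-e^{-\xi}$, all $\theta\in\mathcal M_s$ satisfy*
$$\sum_t(Y_t-\pi_t)f(\Delta_t/\tau)\le\lambda\rho\sum_t\phi(\Delta_t/\tau)+C(|I|+K+\xi)/\lambda,$$
*where the sums run over $I\times I\times[K]$.*

*Proof.* Put $N=|I|+K$. The condition $f(\Delta_t/\tau)>y$ is either trivial or the positivity of a cubic polynomial in $v=s|I|+s^2K$ variables. Any $m\ge v$ such polynomials produce at most $(12em/v)^v$ positivity patterns (Warren, 1968). The functions $t\mapsto f(\Delta_t/\tau)$ therefore form a VC-subgraph class of index at most $CN$. Any subclass with envelope $F$ has $L_2(Q)$ covering number at most $(C/\eta)^{CN}$ at radius $\eta\|F\|_{L_2(Q)}$, for every $Q$ and $0<\eta<1$ (van der Vaart and Wellner, 1996, Theorem 2.6.7).

The unfoldings of $\Delta/\tau$ have rank at most $s^2+s_0^2$. Fix $B$ and a member $E$ of the family in Lemma 6. Let $Z$ be the positive part of the supremum of the left side over those $\theta$ with $\phi(\Delta/\tau)\le E$. Since $f^2\le\phi$, this subclass has envelope $E^{1/2}$. Symmetrization and Dudley's entropy bound, applied conditionally on $Y$, give
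$$\mathrm EZ\le C\sqrt N\,\mathrm E\Big(\sum_tY_tE_t\Big)^{1/2}\le C\sqrt{N\rho B}.$$

The summands are independent, centered and bounded by one, and each sum has variance at most $V=C\rho B$. The inequality of Klein and Rio (2005) states that
$$\Pr(Z\ge\mathrm EZ+y)\le\exp\{-y^2/(4\mathrm EZ+2V+3y)\}.$$
Take a union bound over $E$. With probability at least $1-e^{-z}$, the left side in the lemma is at most $C\sqrt{\rho B(N+z)}+C(N+z)$ whenever $\Delta/\tau$ has cost at most $B$.

Let $N'=N+\xi$. Apply this bound with $B_u=2^uN'/(\lambda^2\rho)$ and $z=\xi+u+1$ for all $u\ge0$. It becomes $C(u+1)2^{u/2}N'/\lambda$, and the failure probabilities sum to at most $e^{-\xi}$. Given $\theta$, take the smallest $u$ for which the cost is at most $B_u$. If $u\ge1$, then $\lambda\rho\sum_t\phi(\Delta_t/\tau)\ge2^{u-1}N'/\lambda$. The result follows because $C(u+1)2^{u/2}-2^{u-1}$ is bounded above. ∎

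We now prove Lemma 2. Write $\ell_n(\theta)-\ell_n(\theta^*)=\sum_tg_t(\Delta_t)$, where
$$g_t(y)=(Y_t-\pi_t)y-\mathrm{kl}_t(y),\qquad \mathrm{kl}_t(y)=\psi(\theta_t^*+y)-\psi(\theta_t^*)-\pi_ty.$$
Since $|(\log\psi'')'|\le1$,
$$c\rho\min(y^2,|y|)\le\mathrm{kl}_t(y)\le C\rho y^2e^{|y|}.\tag{4}$$
For $\tau\ge1$, let $\bar\Delta_t$ be $\Delta_t$ truncated to $[-\tau,\tau]$. Then
$$\mathrm{kl}_t(\bar\Delta_t)\ge c\rho\{\phi(\Delta_t)+\tau\phi(\Delta_t/\tau)\}.\tag{5}$$

If $Y_t=1$, then $g_t$ is increasing, is at most $\log(1/\pi_t)\le L+C$, and has slope at least $c$ on $(-\infty,0]$. If $Y_t=0$, then $g_t$ is decreasing and $g_t(-\infty)-g_t(-\tau)\le C\rho e^{-\tau}$. Hence
$$g_t(\Delta_t)\le g_t(\bar\Delta_t)+(L+C)Y_t1\{\Delta_t>\tau\}+C\rho e^{-\tau}1\{\Delta_t<-\tau\}-cY_t(-\Delta_t-\tau)_+.$$
For $\tau$ above a constant $\tau_0$, the third term on the right is at most $\mathrm{kl}_t(\bar\Delta_t)/4$. By (5) and Lemma 7 with $\xi=n$ and a small constant $\lambda$,
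$$\sum_t(Y_t-\pi_t)\bar\Delta_t\le\frac14\sum_t\mathrm{kl}_t(\bar\Delta_t)+C\tau n.$$

Let $N_\tau$ be the number of facts with $\Delta_t>\tau$. For each $\tau\ge\tau_0$, with probability at least $1-2e^{-n}$, all $\theta\in\mathcal M_s$ therefore satisfy
$$\ell_n(\theta)-\ell_n(\theta^*)+\frac12\sum_t\mathrm{kl}_t(\bar\Delta_t)+c\sum_tY_t(-\Delta_t-\tau)_+\le C\tau n+(L+C)N_\tau,\tag{6}$$
$$N_\tau\le C\rho\sum_t\phi(\Delta_t/\tau)+Cn.\tag{7}$$
Here (7) is Lemma 7 for the indicator, with $\lambda=1$.

Take $\tau=AL$ for a large constant $A$. By (5) and (7), $(L+C)N_\tau\le\frac14\sum_t\mathrm{kl}_t(\bar\Delta_t)+CnL$. Thus
$$\ell_n(\theta)-\ell_n(\theta^*)+c\rho\Phi(\theta)+c\rho L\sum_t\phi\Big(\frac{\Delta_t}{AL}\Big)+c\sum_tY_t(-\Delta_t-AL)_+\le CnL.\tag{8}$$
This proves the first assertion. For the second, use (6) with $\tau=\max(\tau_0,M'+M^3)$, for which $N_\tau=0$. ∎

### A.3 Proof of Lemma 3

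*Step 1: choosing hubs.* Fix a large $\mu$. Put $K'=\min(K,\lceil\rho^{-1/2}\rceil)$ and $m=\lceil\mu/(K'\rho)\rceil$. Then $m\to\infty$ and $mK'\rho\to\mu$. Also $m=o(n)$, because $nK\rho\to\infty$ and $K\le n$.

Examine the entities in order. Accept an entity if, in relations $1,\dots,K'$, it has no fact with itself or with an entity already accepted. Until $m$ have been accepted, the conditional probability of acceptance is at least $(1-C\rho)^{2mK'}\ge p_\mu>0$. With probability tending to one, we accept $m$ entities from the pool formed by the first $\lceil2m/p_\mu\rceil=o(n)$. Call them *hubs* and relabel them $1,\dots,m$.

Give the pair $(i,k)\in[m]\times[K']$ the position $u=i+m(k-1)$. For $j$ outside the pool, call this position *occupied* if $Y_{ijk}+Y_{jik}\ge1$. Given the triples within the pool, these events are independent over $j$ and $u$, and each has probability at least $c\rho$. For large $\mu$, with probability tending to one, at least $\{1-\delta/(2q)\}n$ entities outside the pool have $q$ or more occupied positions. Call these entities *active*.

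*Step 2: one polynomial for each active entity.* Let $u_1<\dots<u_q$ be the first occupied positions of an active entity $j$, and let $0<\zeta<1$. Following the interpolation idea of Alon et al. (1985), define
$$P_j(u)=b_j\Big(u-u_q+\frac12\Big)\prod_{l<q}(u-u_l)^2+Q_j(u).$$
Here $b_j>0$ makes the first term equal to $L$ at $u_q$. The polynomial $Q_j$ has degree at most $q-1$, with $Q_j(u_q)=0$ and $Q_j(u_l)=L\zeta^{u_q-u_l}$ for $l<q$. As $\zeta\to0$ with the data fixed, $Q_j\to0$. Consequently, the quantity
$$\zeta^{u-u_q}P_j(u)\tag{9}$$
has three properties:

- It equals $L$ at $u_1,\dots,u_q$.
- For small $\zeta$, it is negative at all other positions before $u_q$.
- It tends to zero at all positions after $u_q$.

*Step 3: realization in RESCAL.* Let $\gamma(u)=(1,u,\dots,u^{2q-1})^T$. Define symmetric matrices $B(z)$ by
$$\gamma(u)^TB(z)\gamma(u')=-(u+u'+z)^{2q-1}.$$
Then $B(z)\gamma(u)=B(0)\gamma(u+z)$. The matrix $B(0)$ is antidiagonal with nonzero antidiagonal entries, and so is invertible. Write $P_j(u)=p_j^T\gamma(u)$. For $\Gamma>0$, set
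$$T_k=\zeta^{m(k-1)}B\big(m(k-1)\big),\qquad w_i=\Gamma\zeta^i\gamma(i),\qquad w_j=\Gamma^{-1}\zeta^{-u_q}B(0)^{-1}p_j,$$
for $k\le K'$, hubs $i$ and active $j$. Set all other $T_k$ and $w_j$ to zero. The array $\theta_{ijk}=\theta^\circ_{ijk}+w_i^TT_kw_j$ belongs to $\mathcal M_{r+2q}$.

Consider a relation $k\le K'$. Between two hubs the added term is negative and there is no fact, so the likelihood does not decrease. Between two non-hubs the added term tends to zero as $\Gamma\to\infty$. Between a hub $i$ and an active $j$, it equals (9) in both directions.

At each of $u_1,\dots,u_q$, the two log-odds move into $[-M',M']$. At least one of the two triples is a fact, so their joint log-likelihood rises by at least $L-C_{M'}$. The other positions before $u_q$ contain no facts and cause no loss. Let $\Gamma\to\infty$ and then $\zeta\to0$. The supremum of the total gain is at least $(q-\delta/2)n(L-C_{M'})$, which exceeds $(q-\delta)nL$ for large $n$. ∎

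### A.4 Proof of Lemma 4

We use two results from discrete geometry. Take $N$ hyperplanes in general position in $\mathbb R^m$, and let $1\le b\le N$.

- The space can be covered by $C_m(N/b)^m$ closed, possibly unbounded, simplices whose interiors each meet at most $b$ hyperplanes (Chazelle and Friedman, 1990).
- The points with at most $b$ hyperplanes strictly below them can be covered by $C_m(N/b)^{\lfloor m/2\rfloor}$ such simplices. This is the shallow cutting lemma (Matoušek, 1992).

We need them in the following form.

**Lemma 8.** *Let $\{F_h\}$ be at most $N$ affine functions on $\mathbb R^m$, let $Z(w)=\{h:F_h(w)>0\}$, and let $1\le b\le N$.*

*(i) There are at most $C_m(N/b)^m$ sets, each of size at least $b$, such that every $Z(w)$ of size at least $2b$ contains one of them.*

*(ii) There are at most $C_m(N/b)^{\lfloor m/2\rfloor}$ sets, each of size at most $3b$, such that every $Z(w)$ of size at most $b$ is contained in one of them.*

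*Proof.* The claims are trivial if $m=0$ or if there are at most $b$ functions. Choose one witness $w$ for each distinct set $Z(w)$. After subtracting a small constant from all $F_h$, none vanishes at a witness and the witnesses' sets are unchanged. We may then perturb the functions and witnesses to obtain general position.

For (i), use the first covering. Associate with each simplex the set of $h$ for which $F_h>0$ throughout its interior. If the simplex contains a witness $w$, this set is a subset of $Z(w)$ of size at least $|Z(w)|-b$. Keep the sets of size at least $b$.

For (ii), fix a witness $w^0$ with $|Z(w^0)|\le b$ and translate it to the origin. Set aside the functions in $Z(w^0)$, and rescale the others to $F_h(w)=y_h^Tw-1$. Write $w=(w',w_m)$ and $y_h=(y_h',y_{hm})$. The other witnesses have $w_m\ne0$. When $\pm w_m>0$, the inequality $F_h(w)>0$ says that the point $(w',-1)/|w_m|$ lies above the hyperplane $z_m=-y_h'^Tz'\mp y_{hm}$.

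Apply the shallow cutting lemma for each sign. For each simplex containing the image of a witness $w$ with $|Z(w)|\le b$, choose one such $w$. Form the union of $Z(w)$, $Z(w^0)$ and the indices of the hyperplanes meeting the interior. This set has size at most $3b$, and it contains $Z(\tilde w)$ for every witness $\tilde w$ of the same sign whose image lies in the simplex. Add $Z(w^0)$ itself to the family. ∎

The next lemma holds uniformly over sets of slots, which may therefore depend on the data.

**Lemma 9.** *Under (A1)–(A3), fix $J$, $\mu$ and an integer $q\ge0$. Uniformly over all collections of at most $J$ slot sets $D_l$, each of mass at most $\mu$,*
$$\sum_j{}'\,1\{Y_j(D_l)\ge1\text{ for all }l\}\,a_j^*a_j^{*T}\succeq n\Big\{\bar c\prod_l\big(1-e^{-c\rho|D_l|}\big)-o_p(1)\Big\}I,\tag{10}$$
$$\sum_j{}'\,\{Y_j(D_1)-q\}_+\le n\big\{(C\rho|D_1|)^{q+1}+o_p(1)\big\}.\tag{11}$$
*The primed sums omit the owners of the slots in these sets.*

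*Proof.* At most $J\mu/\rho=o(n)$ entities are omitted. For fixed sets, the variables $Y_{jh}$ in the sums refer to distinct triples and are independent. Increasing events are positively correlated under a product measure (Harris, 1960), so the event in (10) has probability at least the displayed product. For (11), use $(y-q)_+\le\binom{y}{q+1}$ and $\mathrm E\binom{Y_j(D_1)}{q+1}\le(C\rho|D_1|)^{q+1}$. Thus both bounds hold in expectation.

The summands are independent over $j$ and have uniformly bounded exponential moments. For each fixed $\eta>0$, Bernstein's inequality makes a deviation of $\eta n$ exponentially unlikely in $n$. In (10) we apply it entrywise. The number of slot sets of mass at most $\mu$ is at most $(2enK\rho/\mu)^{\mu/\rho}$, which is $e^{o(n)}$ by (A3). A union bound finishes the proof. ∎

We now prove Lemma 4. Put $q=\lfloor(s-r)/2\rfloor$ and $s'=s+s_0$. Fix a small $\varepsilon\in(0,1/2)$. We then choose a large constant $\mu=2^U\varepsilon$ with $U$ an integer, and finally small constants $\beta$ and $\eta$. All statements below hold for large $n$, simultaneously in $\theta$, on events of probability tending to one.

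We may assume $\ell_n(\theta)\ge\ell_n(\theta^*)$. Then (8) gives, for $\mu\ge2A$,
$$\rho\sum_t\phi\Big(\frac{\Delta_t}{\varepsilon L}\Big)\le C_\varepsilon n,\qquad \#\{t:Y_t=1,\ \Delta_t<-\mu L\}\le Cn/\mu.\tag{12}$$
By (7), $N_{\varepsilon L}\le C_\varepsilon n$. Since $\rho e^{\varepsilon L}\to0$ and $L\to\infty$,
$$\mathrm{kl}_t(\varepsilon L)=\log\{1+\pi_t(e^{\varepsilon L}-1)\}-\pi_t\varepsilon L\ge c\rho e^{\varepsilon L}.$$
Hence (6) with $\tau=\varepsilon L$ yields
$$\rho\,\#\{t:\Delta_t>\varepsilon L\}\le C_\varepsilon nLe^{-\varepsilon L}.\tag{13}$$

Call a fact *memorized* if $\Delta_t>3\varepsilon L$. By (6) with $\tau=3\varepsilon L$, it is enough to prove that the number of memorized facts satisfies
$$N_{3\varepsilon L}\le(q+C\varepsilon)n.\tag{14}$$

*Step 1: regular entities.* Call $j$ *regular* if all of the following hold:

- (a) $\rho\sum_h\phi\{\Delta_{jh}/(\varepsilon L)\}\le\mu$.
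- (b) No slot has both $Y_{jh}=1$ and $\Delta_{jh}<-\mu L$.
- (c) The set $\{h:\Delta_{jh}>\varepsilon L\}$ has mass at most $e^{-\varepsilon L/2}$.
- (d) If $r\ge2$, then $\sum_h\phi(\Delta_{jh})\le\mu\beta n\bar K_r$.

By (12), (13), the hypothesis on $\Phi(\theta)$ and Markov's inequality, at most $C_\varepsilon n/\mu$ entities are irregular.

The vectors $(\Delta_{jh})_h$, $j\in[n]$, have rank at most $s'$. Lemma 5(i) therefore gives the following property.

**(P)** If $\{h:|\Delta_{jh}|>b\}$ has mass at most $\nu$ for every $j$ in a set $J$, then a single set of mass at most $s'\nu$ contains $\{h:|\Delta_{jh}|>s'b\}$ for all $j\in J$.

*Step 2: entities with almost no extreme values.* We find a positive fraction of entities whose log-odds are $O(L)$ outside a set of mass $\varepsilon$. It is essential that this fraction does not depend on $\mu$.

Put $b_u=(s')^{U-u}\mu L$. We construct sets of entities $J_U\supset\dots\supset J_0$ such that
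$$\rho\,\#\{h:|\Delta_{jh}|>b_u\}\le2^u\varepsilon\qquad\text{for all }j\in J_u.\tag{15}$$
Let $J_U$ be the set of regular entities. It satisfies (15) by (a).

Given $J_u$ with $u\ge1$, property (P) provides a set $H_u$ of mass at most $s'2^u\varepsilon$ that contains $\{h:|\Delta_{jh}|>b_{u-1}\}$ for all $j\in J_u$. Apply Lemma 8(i) to the functions
$$(a,a')\mapsto-x_h^Ta+x_h^{*T}a'-b_{u-1},\qquad h\in H_u,$$
on $\mathbb R^{s'}$. We obtain at most $C$ *test sets* in $H_u$, each of mass at least $2^u\varepsilon/8$. For $j\in J_u$, if $\{h:\Delta_{jh}<-b_{u-1}\}$ has mass at least $2^u\varepsilon/4$, then it contains a test set.

Let $J_{u-1}$ consist of those $j\in J_u$ with $Y_j(D)\ge1$ for each of these test sets $D$. For such $j$, condition (b) forces $\{h:\Delta_{jh}<-b_{u-1}\}$ to have mass below $2^u\varepsilon/4$. Condition (c) gives the same bound for $\{h:\Delta_{jh}>b_{u-1}\}$. This proves (15) for $u-1$.

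Thus $J_0$ consists of the regular entities with a fact in every test set of every level. For the collection of all test sets, the product in (10) is at least
$$p_\varepsilon=\prod_{u\ge1}\big(1-e^{-c2^u\varepsilon/8}\big)^C>0,$$
which does not depend on $\mu$. For $\mu$ large enough,
$$\sum_{j\in J_0}a_j^*a_j^{*T}\succeq n\{\bar cp_\varepsilon-M^2C_\varepsilon/\mu-o_p(1)\}I\succeq\tfrac12\bar cp_\varepsilon nI.$$

Let $\Pi=\Pi_r$ if $r\ge2$, and $\Pi=e_1e_1^T$ if $r=1$. Lemma 5(ii) gives $j_1,\dots,j_r\in J_0$ and $\sigma=\sigma(\varepsilon)\in(0,1]$ such that
$$\Big\|\Pi\sum_lz_la^*_{j_l}\Big\|_2\ge\sigma\|z\|_2\qquad\text{for all }z.\tag{16}$$
By (15), there is a slot set $D_0$ of mass at most $r\varepsilon$ with
$$|\theta_{j_lh}|\le b_0+2L=C_{\varepsilon,\mu}L\qquad\text{for }l\le r,\ h\notin D_0.\tag{17}$$

*Step 3: the signal uses $r$ dimensions.* We claim that
$$\sum_lz_la_{j_l}=\sum_{j\text{ regular}}\alpha_ja_j\quad\Longrightarrow\quad\|z\|_2\le(2M/\sigma)\|\alpha\|_1.\tag{18}$$
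Suppose not, and normalize so that $\|z\|_2=1$ and $\|\alpha\|_1<\sigma/(2M)$. We may assume that $\alpha$ has at most $s$ nonzero entries. Indeed, a linear dependence among the $a_j$ in its support can be used to remove an entry without increasing $\|\alpha\|_1$.

Put $v=\sum_lz_la^*_{j_l}-\sum_j\alpha_ja_j^*$. Then $\|v\|_2\le(s_0+1)M$, and $\|\Pi v\|_2\ge\sigma/2$ by (16). Multiplying the relation in (18) by $x_h^T$ gives
$$v^Tx_h^*=\sum_j\alpha_j\Delta_{jh}-\sum_lz_l\Delta_{j_lh}.$$
The right side has at most $s'$ terms, all from regular entities and with coefficients in $[-1,1]$.

If $r\ge2$, then $\bar K_r>0$ by the hypothesis on $\Phi(\theta)$. From (2), (3) and (d), we get $c\sigma^2\le(s')^2\mu\beta$. This is false once $\beta$ is small enough.

If $r=1$, then $|v^Tx_h^*|\ge\sigma L/2-C$ for every $h$. From (2) and (a), we get $c\sigma^2nK\rho\le(s')^2\mu$. This is false for large $n$. So (18) holds in both cases.

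In particular, $a_{j_1},\dots,a_{j_r}$ are linearly independent. Give the span of the regular $a_j$ the norm $\min\{\|\alpha\|_1:a=\sum_j\alpha_ja_j\}$. By (18) and the Hahn–Banach theorem, the coordinate functionals $z_l$ extend to this span with norm at most $2M/\sigma$. Extend them further to $\mathbb R^s$, and let $W$ be their common kernel. Then $\dim W=s-r$, and every regular $j$ satisfies
$$a_j=\sum_lz_{jl}a_{j_l}+w_j,\qquad |z_{jl}|\le2M/\sigma,\quad w_j\in W.\tag{19}$$

*Step 4: the remaining dimensions memorize at most $q$ facts.* By (a), the set $\{h:|\Delta_{jh}|>\varepsilon L/s'\}$ has mass at most $(s')^2\mu$ for regular $j$. By (P), one set $H$ of mass at most $(s')^3\mu$ contains $\{h:|\Delta_{jh}|>\varepsilon L\}$ for all regular $j$.

By (17) and (19), we can round each $(z_{jl})_l$ to a point $\bar z$ of a grid of size $C_{\varepsilon,\mu}$ so that
$$\Big|\sum_l(z_{jl}-\bar z_l)\theta_{j_lh}\Big|\le\varepsilon L/2\qquad\text{for }h\notin D_0.$$
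For each grid point, define affine functions on $W$ by
$$F_h(w)=x_h^Tw+\sum_l\bar z_l\theta_{j_lh}+L-2\varepsilon L,\qquad h\in H\setminus D_0.$$
For the grid point of $j$, the value $F_h(w_j)$ is within $\varepsilon L/2+M^3\le\varepsilon L$ of $\Delta_{jh}-2\varepsilon L$. Hence
$$\Delta_{jh}>3\varepsilon L\ \Longrightarrow\ F_h(w_j)>0\ \Longrightarrow\ \Delta_{jh}>\varepsilon L.$$
By (c), the set $\{h:F_h(w_j)>0\}$ has mass at most $\eta$ for large $n$.

Apply Lemma 8(ii) in dimension $s-r$, with $b=\eta/\rho$, at each grid point. We obtain a family $\mathcal D$ of at most $C_{\varepsilon,\mu}\eta^{-q}$ subsets of $H$, each of mass at most $3\eta$. For each regular $j$, the slots of its memorized facts lie in $D_0\cup D$ for a single $D\in\mathcal D$. Their number is therefore at most
$$q+Y_j(D_0)+\sum_{D\in\mathcal D}\{Y_j(D)-q\}_+.$$

Call an entity *exceptional* if it is irregular or owns a slot in $H\cup D_0$. Sum the last display over the other entities. Apply (11) to each set, with $0$ in place of $q$ for $D_0$. The number of memorized facts involving a nonexceptional entity is at most
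$$n\{q+C\varepsilon+C_{\varepsilon,\mu}\,\eta^{-q}\eta^{q+1}+o_p(1)\}.$$
For small $\eta$, this is at most $(q+C\varepsilon)n$.

*Step 5: facts between exceptional entities.* The set $H\cup D_0$ has $O(1/\rho)=o(n)$ owners. So the exceptional entities lie in a set $I$ of size $\lceil\nu n\rceil$, where $\nu=C_\varepsilon/\mu$.

Apply Lemma 7 to every set of this size, with the indicator function, $\tau=3\varepsilon L$ and $\xi=3n\nu\log(e/\nu)$. There are at most $e^{2\xi/3}$ such sets, so the total failure probability tends to zero. By (12) and (13), the number of memorized facts in $I\times I\times[K]$ is at most
$$o(n)+\lambda C_\varepsilon n+C\{n\nu\log(e/\nu)+K\}/\lambda.$$
Take $\lambda=\varepsilon/C_\varepsilon$, which does not depend on $\mu$. Since $K=o(n)$, this bound is at most $3\varepsilon n$ if $\mu$ was chosen large enough. Together with Step 4, this proves (14). ∎

### A.5 Proof of Theorem 3.1

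Let $s\ge r$. By Lemma 2 and (A4), every $\theta\in\mathcal M_s$ with $\ell_n(\theta)\ge\ell_n(\theta^*)$ has $\Phi(\theta)\le CnL/\rho=o(n^2\bar K_r)$. Lemma 4 then gives the upper bound.

For the lower bound, consider a deterministic $\theta^\circ$ with $\max_t|\theta_t^\circ-\theta_t^*|\le C$, and put $V=\rho\sum_t(\theta_t^\circ-\theta_t^*)^2$. By (4) and Chebyshev's inequality,
$$\ell_n(\theta^\circ)-\ell_n(\theta^*)\ge-CV-O_p(\sqrt V).\tag{20}$$
Take $\theta^\circ=\theta^*$ if $r=s_0$. Otherwise take $\theta^\circ\in\mathcal M_r$ from Lemma 1(ii), applied with $r+1$. In both cases $V\le C\rho n^2\bar K_{r+1}=o(nL)$. This settles the case $\lfloor(s-r)/2\rfloor=0$, and Lemma 3 settles the others.

For $s<r$, Lemmas 1(i) and 2 give $\Lambda_s\le CnL-c\rho n^2\bar K_r$. The first term is negligible by (A4). ∎

### A.6 Proof of Theorem 3.2

In parts (i) and (ii), Theorem 3.1 gives $\mathrm{IC}(s)<\mathrm{IC}(r)$ for all $s<r$, with probability tending to one.

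In (i), for $s>r$,
$$\mathrm{IC}(s)-\mathrm{IC}(r)\le(s-r)(nL-\kappa)+o_p(nL)\le-\{\delta+o_p(1)\}nL.$$
In (ii), for $r\le s\le s_{\max}-2$,
$$\mathrm{IC}(s+2)-\mathrm{IC}(s)=2(nL-\kappa)+o_p(nL)\ge\{2\delta+o_p(1)\}nL.$$
In (iii), the penalty cancels from the second difference:
$$\mathrm{IC}(s_0-1)-2\,\mathrm{IC}(s_0)+\mathrm{IC}(s_0+1)=2(\Lambda_r-2\Lambda_{r+1}+\Lambda_{r+2})=\{2+o_p(1)\}nL.$$
When this is positive, $s_0$ is not a maximizer for any $\kappa$. ∎

### A.7 Proof of Theorem 3.3

By (A3), $L\le\log n$ for large $n$. An approximate MLE has $\ell_n(\hat\theta)-\ell_n(\theta^*)\ge-nL/4$. Lemma 2 then gives $d^2(\hat\theta,\theta^*)\le CL/(nK\rho)$, which proves (i).

In (ii), $L/\log n\to1$. The constant array $\theta^\circ=-L$ lies in $\mathcal M_1$ and has $V\le C\rho n^2K\le Cc_0n\log n$. For small $c_0$, (20) gives $\ell_n(\theta^\circ)-\ell_n(\theta^*)\ge-nL/8$ with probability tending to one. Lemma 3 with $r=q=1$ and $\delta=1/8$ yields
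$$\Lambda_{s_0}\ge\Lambda_3\ge3nL/4.$$
Hence $\ell_n(\hat\theta)-\ell_n(\theta^*)\ge nL/2$. By Lemma 4 with $s=r=s_0$ and $\delta=1/4$, this forces $\Phi(\hat\theta)\ge\beta n^2\bar K_{s_0}$. Therefore $d^2(\hat\theta,\theta^*)\ge\beta\bar c$. ∎
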